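\documentclass[11pt,fleqn]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\setlist[enumerate]{topsep=3pt,itemsep=3pt,parsep=0pt,label=\textup{(\roman*)}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbf E}
\newcommand{\PP}{\mathbf P}
\newcommand{\1}{\mathbf 1}
\DeclareMathOperator{\conv}{conv}

\title{Good News and Prioritization:\\ Index Rules for Rank-Dependent Learners}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen and Urgun attach a priority index to projects evaluated by monotone, cash-additive continuation aggregators. In that generality the highest-index rule need not be optimal. This paper asks what kind of news makes it optimal for a learner with recursive rank-dependent preferences. We study discounted rested bandits with finitely many signals and bounded payoffs that increase in an unknown quality. If each experiment has monotone likelihood ratios, the index rule is exactly optimal, for all priors and all probability weightings. When a project may share the calendar with an expected-utility project, two converses hold. An experiment with positive likelihoods that identifies quality supports a priority rule for all priors and weightings only if its likelihood ratios are monotone. An aggregator that depends only on the distribution of continuation values supports a priority rule for all priors and all monotone experiments only if it is rank dependent. These results rest on a necessary and sufficient condition for prioritization, which applies to every monotone, cash-additive aggregator and is checked one project at a time.
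\end{abstract}

\section{Introduction}

A manager oversees several trial projects and can attend to one each week. Attention produces a report. Some reports are easy to read: more customers came back, or fewer units failed. Others are not. One report may suggest that a product is either excellent or hopeless, where another would have suggested that it is solid and ordinary. Which is the better news depends on the rest of her calendar. With nothing else to do, she may prefer the solid product. With a decent alternative waiting, she may prefer the gamble, because she can drop it if it turns out badly.

For an expected-utility manager this dependence is harmless. A report receives the same weight whether it is welcome or not, and the Gittins--Jones theorem assigns each project a priority that ignores all the others. For a manager who overweights the best or the worst thing that could happen, it matters. Her weights depend on how the reports rank, and the ranking depends on the other projects.

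\citet{CU} provide a framework in which to study this manager. They derive a rested bandit from preferences over the possible unfoldings of single projects, which they call strands, and allow each strand a general continuation aggregator. Learning from good news is one of their special cases. Rank dependence, read as a fear of missing out, is another. Their Theorem~2 asserts that a highest-index rule is optimal for all their aggregators. That assertion is too strong, as Section~\ref{sec:example} shows. We put the two special cases together and ask: \emph{what must the news be like for a rank-dependent learner to be able to work by priorities?}

The answer is the monotone likelihood ratio property (MLRP). Throughout, signals are finite in number, and payoffs are bounded and increase in the unknown quality. If each strand's experiment has the MLRP, the index rule is exactly optimal. Priors and weighting functions are arbitrary and may differ across strands. The index is the classical one for a process in which beliefs follow Bayes' rule but signals are drawn with the decision weights. This solves a class of robust and risk-averse bandits exactly, including Bernoulli bandits with total-variation ambiguity or nested conditional value at risk.

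Our main results are the converses. Call a strand \emph{prioritizable} if some fixed ranking of states gives optimal decisions in all two-strand calendars formed from it and finite-state expected-utility strands. Consider an experiment with positive likelihoods in which different qualities have different signal distributions. If the MLRP fails, then at every discount factor there is a prior at which any sufficiently slight, strictly convex or strictly concave probability weighting destroys prioritizability. This happens already when the flow payoff is simply the quality. In the other direction, among aggregators that depend only on the distribution of continuation values, only the rank-dependent ones make every MLRP learning strand prioritizable. In this sense monotone news and rank dependence characterize each other.

Behind these results is an exact condition for prioritizability under any monotone, cash-additive aggregator. As the price of calendar time varies, the values of a strand's branches trace out a curve. The strand is prioritizable if and only if its aggregator is affine on a specified set of averages of points on that curve. Strands that meet the condition can be combined freely, and the index rule remains optimal.

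After a review of related work, Section~\ref{sec:model} sets out the model and Section~\ref{sec:criterion} characterizes prioritizable strands. Section~\ref{sec:learning} treats the likelihood ratio and Section~\ref{sec:rank} the necessity of rank dependence. Section~\ref{sec:special} collects special cases, and Section~\ref{sec:conclusion} concludes. The appendix contains the proofs.

\subsection{Literature}

The index theorem is due to \citet{GJ}. Our verification uses the integral formula of \citet{Whittle}, written as an expected maximum in the spirit of the prevailing charges of \citet{Weber}. For projects with internal controls, Whittle gave a sufficient condition for index optimality, namely that the best control not depend on the retirement reward. \citet{Glazebrook} studied its necessity. Theorem~\ref{thm:criterion} is a counterpart for aggregators that need be neither convex nor concave.

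\citet{CG} and \citet{KL} define robust indices and observe that the resulting policies need not be optimal. The failure of the unrestricted index theorem is therefore not new. \citet{CT} recover a Gittins theorem under nonlinear expectations by relaxing the notion of optimality, and \citet{Li} studies bandit learning with multiple priors. We keep the ordinary Bellman criterion and determine when an index attains it. \citet{OW} and \citet{Choi} ask a related converse question about the search rule of \citet{Weitzman}. They vary the objective defined on discovered prizes, whereas we vary the information structure and the attitude toward uncertainty.

Rank-dependent and Choquet preferences come from \citet{Quiggin}, \citet{Yaari} and \citet{Schmeidler}. The idea that a monotone problem under ambiguity reduces to an ordinary problem under one distorted law is familiar from single-project search and stopping \citep{NO,Riedel}. So is the monotonicity of values in the likelihood-ratio order \citep{Lovejoy}. Our sufficiency result combines these ideas with Whittle's.

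\citet{Milgrom} showed that one signal is better news than another, for all priors and all increasing payoffs, exactly when their likelihood ratio is monotone. Our converse cannot use that theorem. It has only one payoff function and one discount factor to work with, and the better signal may depend on the prior. Proposition~\ref{prop:crossing} shows that the option to stop is enough to recover the likelihood-ratio order even then.

\section{A Model of Strands and Calendars}\label{sec:model}

We take the recursive representation of \citet{CU} as given. We allow countably many states, so that learning can continue indefinitely. Fix $\beta\in(0,1)$. Values are in per-period units, that is, multiplied by $1-\beta$.

An \emph{aggregator} on a finite set $S$ is a nondecreasing map $\rho:\R^S\to\R$ with $\rho(0)=0$ and $\rho(v+c\1)=\rho(v)+c$. Every aggregator satisfies
\begin{equation}\label{eq:nonexp}
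\rho(v)-\rho(w)\le\max_{s}(v_s-w_s).
\end{equation}

\begin{definition}[Strand]
A strand consists of a countable set of states, a bounded payoff function $u$, and, at each state $x$, a finite nonempty set of branches $S_x$ with an aggregator $\rho_x$. Branch $s$ leads to a state denoted $xs$. It is an expected-utility (EU) strand if each $\rho_x$ is an expectation.
\end{definition}

Write $T_xv=(1-\beta)u(x)+\beta\rho_x(v)$. A \emph{calendar} is a finite list of strands, one of which is advanced each period while the others rest. By \eqref{eq:nonexp}, there is a unique bounded solution of
\begin{equation}\label{eq:bellman}
V(x_1,\dots,x_N)=\max_i\,T_{x_i}\bigl(V(x_{-i},x_is)\bigr)_{s\in S_{x_i}} .
\end{equation}
Advancing strand $i$ is \emph{optimal} if $i$ attains this maximum.

Two simple strands recur. A \emph{constant strand} pays the same amount forever. A \emph{box} pays an opening flow once and then becomes one of finitely many constant strands, whose payoffs are its \emph{prizes}.

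\subsection{Prices and the index}

At a price $\lambda$ of calendar time, the value of a single strand solves
\begin{equation}\label{eq:charged}
V^\lambda(x)=\max\{\lambda,\;T_xF_x(\lambda)\},
\qquad
F_x(\lambda):=\bigl(V^\lambda(xs)\bigr)_{s\in S_x}.
\end{equation}
Its index is $\Lambda(x)=\inf\{\lambda:V^\lambda(x)=\lambda\}$. We say that \emph{the index rule is optimal} in a calendar if, at every product state, it is optimal to advance any strand of highest index.

A \emph{weighting function} is a nondecreasing $\psi:[0,1]\to[0,1]$ with $\psi(0)=0$ and $\psi(1)=1$. Given positive reference probabilities $p$ on the branches, the \emph{rank-dependent} aggregator is
\begin{equation}\label{eq:rd}
\rho(v)=\min_s v_s+\int_{\min_s v_s}^{\infty}\psi\bigl(p\{s:v_s>t\}\bigr)\,dt .
\end{equation}
Replacing $\psi\circ p$ by a normalized capacity gives a \emph{Choquet} aggregator. We call $\psi$ \emph{curved} if it is strictly convex or strictly concave. The first case is pessimism. The second overweights the best branches and expresses a fear of missing out.

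\subsection{An example}\label{sec:example}

Let $\beta=1/2$. Strand $A$ pays $13$ and has two branches, of which only the worse counts. The first branch pays $16$ once and $0$ thereafter. The second pays $12$ forever. For $0\le\lambda\le16$ their values are $8+\lambda/2$ and $\max\{12,\lambda\}$, so $A$ has index $13$. Strand $B$ is an EU box with opening flow $14$ and equally likely prizes $0$ and $12$. Its index is $14$.

Since $V^0(A)=10.5$ and $V^{12}(A)=12.5$, advancing $B$ first is worth $7+11.5/2=12.75$. Each branch of $A$ is worth $13$ when paired with the unopened box, so advancing $A$ first is worth $13$. The strand with the lower index should go first.

The example satisfies the monotonicity and cash additivity used in Theorem~2 of \citet{CU}. Their proof bounds $V$ by a supersolution built at one price and shows that a highest-index move attains the bound for one step. The price is then changed, so equality with $V$ does not follow. In the example, the trouble is that the two branches of $A$ exchange ranks at $\lambda=8$.

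\section{Prioritizable Strands}\label{sec:criterion}

We do not want negative results to depend on a particular formula for the index. The next definition therefore allows any ranking.

\begin{definition}[Prioritizable strand]
A strand $A$ is prioritizable if there is a complete and transitive ranking of the states of $A$ and of all finite-state EU strands such that, in every calendar formed from two of these strands, it is always optimal to advance any highest-ranked strand.
\end{definition}

For each state $x$, define the set of continuation vectors
\begin{equation}\label{eq:K}
K_x:=\bigcup_{\lambda\le\Lambda(x)}\Bigl((1-\beta)F_x(\lambda)+\beta\conv\{F_x(z):z\le\lambda\}\Bigr).
\end{equation}
It contains $F_x(\lambda)$ for every $\lambda\le\Lambda(x)$, and it is computed from the strand alone.

\begin{theorem}[Prioritizable strands]\label{thm:criterion}
For any strand $A$, the following are equivalent.
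\begin{enumerate}
\item $A$ is prioritizable.
\item The index rule is optimal in every calendar consisting of $A$ and one finite-state EU strand.
\item For each state $x$ there are $q_x\in\Delta(S_x)$ and $c_x\in\R$ such that $\rho_x(v)=q_x\cdot v+c_x$ for all $v\in K_x$.
\end{enumerate}
In any calendar of prioritizable strands, advancing a strand is optimal if and only if its index is highest.
\end{theorem}

When the index rule works, the rest of the calendar acts on a strand like a random price. The highest value of that price is the best competing index. It has weight at least $1-\beta$, because the competitor takes at least one period. Thus $K_x$ collects the continuation vectors that can arise while $x$ has priority. Condition (iii) says that one set of decision weights serves for all of them. The weights need not be beliefs, and the aggregator is unrestricted elsewhere.

For rank-dependent aggregators the condition becomes ordinal. Say that branches $a$ and $b$ \emph{cross at $x$} if $V^\lambda(xa)-V^\lambda(xb)$ takes both strict signs on $\{\lambda\le\Lambda(x)\}$.

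\begin{corollary}[No crossing]\label{cor:crossing}
A strand with Choquet aggregators is prioritizable if no two branches cross at any state. A rank-dependent strand with a curved weighting function is prioritizable only if no two branches cross at any state.
\end{corollary}

\section{Learning and the Likelihood Ratio}\label{sec:learning}

A project has an unknown quality $\theta$ in a bounded Borel set $\Theta\subset\R$. An \emph{experiment} is a finite signal set $S$ with measurable likelihoods $\ell_s(\theta)\ge0$ that sum to one over $s$. Each advance produces a signal, independently of earlier signals given $\theta$.

An experiment and a prior $\pi$ generate a \emph{learning strand}. Its states are the signal histories $x$ of positive probability, with posteriors $\pi^x$. Its branches are the signals with positive predictive probability $p_x(s)=\int\ell_s\,d\pi^x$, and these are the reference probabilities. After $t$ signals the payoff is $u(x)=\int r_t\,d\pi^x$, where the functions $r_t$ are nondecreasing in $\theta$ and uniformly bounded. The strand is \emph{stationary} if $r_t(\theta)=\theta$ for all $t$. A rank-dependent learning strand uses the same $\psi$ at all its states.

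\begin{assumption}[MLRP]
The signals can be ordered so that
$\ell_{s'}(\theta')\ell_s(\theta)\ge\ell_{s'}(\theta)\ell_s(\theta')$
whenever $s'>s$ and $\theta'>\theta$.
\end{assumption}

Every experiment with two qualities has this property, including good-news learning. So do Bernoulli and binomial sampling, with quality equal to the success rate.

\begin{theorem}[Index theorem for rank-dependent learners]\label{thm:sufficient}
Every rank-dependent learning strand whose experiment has the MLRP is prioritizable. Hence the index rule is optimal in every calendar of such strands, whatever their priors and weighting functions. The index is
\begin{equation}\label{eq:ratio}
\Lambda(x)=\sup_{\tau\ge1}
\frac{\E^q_x\bigl[\sum_{t<\tau}\beta^tu(X_t)\bigr]}{\E^q_x\bigl[\sum_{t<\tau}\beta^t\bigr]},
\qquad
q_x(s)=\psi\bigl(p_x\{s'\ge s\}\bigr)-\psi\bigl(p_x\{s'>s\}\bigr),
\end{equation}
where $\tau$ ranges over stopping times and $X$ moves from $x$ to $xs$ with probability $q_x(s)$.
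\end{theorem}

Under the MLRP a higher signal is better news at every price. The rest of the calendar can then change the values of the branches but not their ranks, so the decision weights stay fixed. No convexity or continuity of $\psi$ is needed. In particular, inverse-S weighting is covered.

The converse requires that quality can be learned.

\begin{assumption}[Regularity]
All likelihoods $\ell_s(\theta)$ are positive, and distinct qualities have distinct signal distributions.
\end{assumption}

\begin{theorem}[Necessity of monotone news]\label{thm:necessary}
Fix any $\beta\in(0,1)$ and a regular experiment. The following are equivalent.
\begin{enumerate}
\item The experiment has the MLRP.
\item The stationary learning strand is prioritizable for every prior and every weighting function.
\item For some curved weighting function, every learning strand generated by the experiment is prioritizable, whether stationary or not.
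\end{enumerate}
If the MLRP fails, there are a prior and $\delta>0$ such that the stationary strand is not prioritizable for any curved $\psi$ with $\sup_a|\psi(a)-a|<\delta$.
\end{theorem}

Statement (ii) fixes the payoffs and varies the weighting. Statement (iii) fixes the weighting and varies the payoffs, and its proof uses only payoffs that vanish after three local steps. The harder implication is from (ii) to (i). It rests on a fact about ordinary Bayesian stopping.

\begin{proposition}[Option values reveal the likelihood ratio]\label{prop:crossing}
Fix $\beta\in(0,1)$ and a regular experiment without the MLRP. There are a prior, two signals $a,b$, and two prices $\lambda,\lambda'$ below the prior mean such that, in the stationary EU learning strand,
\[
V^\lambda(a)>V^\lambda(b)\qquad\text{and}\qquad V^{\lambda'}(a)<V^{\lambda'}(b).
\]
\end{proposition}

One might expect a short proof: choose the prior so that one posterior is a mean-preserving spread of the other, and argue that the spread has more option value. This argument is incomplete. Option value also depends on how quickly the qualities can be told apart, and the worst quality may be statistically close to the best.

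The proof argues instead that, without a crossing, two stopping values would agree along a whole curve of priors and at all low prices. By Bayes' rule, their ratio along a certain line would then be a nonconstant fractional-linear function. But these values bend only at kinks, and no two of them can stand in that ratio.

The EU companion in the definition of prioritizability is only a convenience here. The proof of Theorem~\ref{thm:criterion} exhibits a failure of the index rule against a box, possibly preceded by one sure payoff. Calendar values increase in the prize of a box. If $\psi$ is continuous, we can therefore replace the EU box by a rank-dependent box whose decision weights equal the original probabilities, without changing any value or index. The rule then fails in a calendar in which both strands use the same $\psi$.

\section{The Necessity of Rank Dependence}\label{sec:rank}

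We now keep the news monotone and vary the preferences. A \emph{lottery aggregator} is a functional $R$ on finitely supported distributions over $\R$ that respects first-order stochastic dominance, is cash additive, and assigns zero to the sure outcome zero. It evaluates a learning strand by applying $R$ to the predictive distribution of continuation values. Multiplier preferences and the worst case over a divergence ball are examples, as is \eqref{eq:rd}.

\begin{theorem}[Necessity of rank dependence]\label{thm:rank}
Fix any $\beta\in(0,1)$. A lottery aggregator makes every stationary learning strand with the MLRP prioritizable if and only if it is rank dependent.
\end{theorem}

The proof of necessity uses only experiments that reveal quality in one step. For these, a higher price lifts the worst branches and leaves the others alone. Theorem~\ref{thm:criterion} makes the aggregator affine along such changes, and overlapping families of them determine it on each set of vectors with a common ranking. The comonotonic independence that \citet{CU} impose as an axiom thus follows, for lottery aggregators, from the ability to prioritize monotone experiments.

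\section{Extensions and Special Cases}\label{sec:special}

\subsection{Robust and risk-averse bandits}

Several standard ambiguity sets around the predictive law give rank-dependent aggregators. For $a<1$, the weighting function is $(a-\varepsilon)^+$ for a total-variation ball of radius $\varepsilon$, and $(1-\varepsilon)a$ for $\varepsilon$-contamination. It is $(a-1+\alpha)^+/\alpha$ for conditional value at risk at level $\alpha$. In these cases \eqref{eq:bellman} is a rectangular robust bandit. When the experiments have the MLRP, Theorem~\ref{thm:sufficient} shows that the robust index policy solves it exactly.

On lotteries with two outcomes, every positively homogeneous lottery aggregator has the form \eqref{eq:rd}. Bernoulli bandits are therefore solved by an index under all such aggregators. This includes the worst case over a relative-entropy ball.

\subsection{Multiplier preferences}

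Replacing the relative-entropy constraint by a penalty reverses the conclusion. Let $\rho_x(v)=-\gamma^{-1}\log\sum_sp_x(s)e^{-\gamma v_s}$, with $\gamma>0$ and positive $p_x$.

\begin{proposition}[Multiplier preferences]\label{prop:multiplier}
A strand with these aggregators is prioritizable if and only if, at each state $x$, every difference $V^\lambda(xa)-V^\lambda(xb)$ is constant on $\{\lambda\le\Lambda(x)\}$. A stationary learning strand with two qualities, an interior prior and an informative experiment never satisfies this condition.
\end{proposition}

\subsection{Unknown distributions}

Theorem~\ref{thm:necessary} concerns all priors. A particular prior can make news monotone in a richer model. In a \emph{Dirichlet strand}, the outcomes are $z_1<\dots<z_n$ and the state is a vector of positive counts $\alpha$. Outcome $s$ has reference probability $p_\alpha(s)=\alpha_s/\sum_k\alpha_k$ and raises $\alpha_s$ by one. The payoff is $u(\alpha)=p_\alpha\cdot z$.

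\begin{proposition}[Dirichlet strands]\label{prop:dirichlet}
A rank-dependent Dirichlet strand is prioritizable for every weighting function.
\end{proposition}

\subsection{Pandora boxes}

For boxes no reference probabilities are needed.

\begin{proposition}[Boxes]\label{prop:boxes}
An aggregator makes every box prioritizable, for all prizes and opening flows, if and only if it is a Choquet aggregator.
\end{proposition}

In particular, the reservation-value rule stated by \citet{CU} is optimal when each box is evaluated by its own capacity.

\section{Conclusion}\label{sec:conclusion}

A priority index summarizes a strand without reference to its competitors. Such a summary is adequate exactly when competitors cannot change the weights that the strand's branches receive. For a learner with curved probability weighting, this means that they cannot change which news is good. Monotone likelihood ratios guarantee this. Among regular experiments, nothing weaker guarantees it for all priors and weightings.

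Two questions remain. We have not determined whether the MLRP is necessary when payoffs are stationary and a single weighting function, far from the identity, is held fixed. We have also restricted attention to finitely many signals.

\appendix

\section{Proofs for Prioritizable Strands}

\begin{lemma}\label{lem:basic}
Every strand has the following properties.
\begin{enumerate}
\item $V^\lambda(x)$ is nondecreasing and $1$-Lipschitz in $\lambda$.
\item $\Lambda(x)$ is the unique solution of $T_xF_x(\lambda)=\lambda$, and $\Lambda(x)\ge u(x)$. For $\lambda\ge\Lambda(x)$, $V^\lambda(x)=\lambda$. For $\lambda\le\Lambda(x)$, $V^\lambda(x)=T_xF_x(\lambda)$, which is $\beta$-Lipschitz in $\lambda$. For $\lambda\le\inf u$, $V^\lambda$ does not depend on $\lambda$.
\item Paired with the constant strand $\lambda$, the strand has calendar value $V^\lambda(x)$. If $\Lambda(x)\ne\lambda$, only the strand with the higher index is optimal.
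\end{enumerate}
\end{lemma}

\begin{proof}
Value iteration and \eqref{eq:nonexp} give (i). Hence $T_xF_x(\lambda)$ is nondecreasing and $\beta$-Lipschitz, and it crosses the diagonal once. Since $F_x(\lambda)\ge\lambda\1$, the crossing is at or above $u(x)$. If $\lambda\le\inf u$, the second term in \eqref{eq:charged} attains the maximum at every state, so $V^\lambda$ is the fixed point of a contraction that does not involve $\lambda$. This proves (ii). For (iii), \eqref{eq:charged} implies
\[
V^\lambda(x)=\max\{(1-\beta)\lambda+\beta V^\lambda(x),\;T_xF_x(\lambda)\},
\]
which is \eqref{eq:bellman}. The first term is strictly smaller if $\lambda<\Lambda(x)$, and the second is strictly smaller if $\lambda>\Lambda(x)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:criterion}]
\emph{Step 1: (i) implies (ii).} Let $x,y$ be ranked states with $\Lambda(x)>\lambda>\Lambda(y)$. By Lemma~\ref{lem:basic}(iii), $x$ is ranked strictly above the constant strand $\lambda$, which is ranked strictly above $y$. So a strand with strictly higher index is optimal. At a tie, add $\pm\varepsilon$ to all payoffs of the EU strand. Its index moves by $\pm\varepsilon$, and each term in \eqref{eq:bellman} moves by at most $\varepsilon$. Letting $\varepsilon\to0$ shows that both strands are optimal.

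\emph{Step 2: (ii) implies (iii).} Fix $\lambda$ and a finitely supported probability $\mu$ on $(-\infty,\lambda]$, and put $\tilde\mu=(1-\beta)\delta_\lambda+\beta\mu$. Let $B$ be the EU box with opening flow $\lambda$ and prize distribution $\mu$. Its index is $\lambda$. On the states of $A$, define the bounded function
\[
e(y)=V(y,B)-\int V^z(y)\,d\tilde\mu(z).
\]
We show that $e=0$. If $\Lambda(y)\le\lambda$, opening $B$ is optimal and $V^\lambda(y)=\lambda$, so $e(y)=0$.

Now fix $x$ with $\Lambda(x)>\lambda$. Let $B_1$ pay $\Lambda(x)$ once and then become $B$. Let $B_2$ be the EU box with opening flow $\Lambda(x)$ and prize distribution $\tilde\mu$. Both have index $\Lambda(x)$. Put $d(y)=V(y,B_1)-V(y,B_2)$. By (ii) and \eqref{eq:nonexp},
\[
d(y)=\beta e(y)\ \text{ if }\Lambda(y)\le\Lambda(x),
\qquad
|d(y)|\le\beta\|d\|_\infty\ \text{ if }\Lambda(y)\ge\Lambda(x).
\]
Hence $\|d\|_\infty\le\beta\|e\|_\infty$. Both statements apply at $y=x$, which gives $|e(x)|\le\beta\|e\|_\infty$. As $x$ was arbitrary, $e=0$.

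If $\Lambda(x)\ge\lambda$, advancing $A$ is optimal at $(x,B)$. Since $e=0$, this says that $\int V^z(x)\,d\tilde\mu=T_x\int F_x\,d\tilde\mu$. By Lemma~\ref{lem:basic}(ii),
\begin{equation}\label{eq:commute}
\rho_x\Bigl(\int F_x\,d\tilde\mu\Bigr)=\int\rho_x(F_x)\,d\tilde\mu .
\end{equation}
Let $\sigma$ be a finitely supported signed measure on $(-\infty,\Lambda(x)]$ with total mass zero. It is a positive multiple of a difference $\tilde\mu_1-\tilde\mu_2$, both formed with $\lambda=\Lambda(x)$. So \eqref{eq:commute} and \eqref{eq:nonexp} give
\[
\int\rho_x(F_x)\,d\sigma\le\max_s\Bigl(\int F_x\,d\sigma\Bigr)_s .
\]
Thus $\int F_x\,d\sigma\mapsto\int\rho_x(F_x)\,d\sigma$ is a well-defined linear functional on a subspace of $\R^{S_x}$, dominated by the largest coordinate. By the Hahn--Banach theorem it has an extension with the same bound, and such an extension is a probability vector $q_x$. Taking $\sigma=\delta_z-\delta_{z'}$ shows that $\rho_x(F_x(z))-q_x\cdot F_x(z)$ equals a constant $c_x$ for $z\le\Lambda(x)$. Equation \eqref{eq:commute} extends this to $K_x$.

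\emph{Step 3: calendars of strands satisfying (iii).} For such a strand and every $\lambda$,
\[
V^\lambda(x)=\max\{\lambda,\;(1-\beta)u(x)+\beta c_x+\beta q_x\cdot F_x(\lambda)\}.
\]
For $\lambda\le\Lambda(x)$ this follows from (iii). For larger $\lambda$ it holds because the second term is $\beta$-Lipschitz and equals $\lambda$ at $\Lambda(x)$. Also $|c_x|\le\sup u-\inf u$. So $V^\lambda$ solves a linear stopping problem with bounded payoffs, and value iteration shows that it is convex in $\lambda$.

By Lemma~\ref{lem:basic}, the right derivative of $\lambda\mapsto V^\lambda(x)$ is therefore the distribution function of a random variable $M_x\in[\inf u,\Lambda(x)]$, with
\[
\PP(M_x=\Lambda(x))\ge1-\beta,
\qquad
V^\lambda(x)=\E\max\{\lambda,M_x\}.
\]
Take $N\ge2$ strands and independent variables $M_{x_1},\dots,M_{x_N}$. Put $W=\E\max_jM_{x_j}$, a bounded function of the product state. Fix $i$, and let
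\[
Z=\max_{j\ne i}M_{x_j},\qquad Z'=\min\{Z,\Lambda(x_i)\},\qquad \Delta=\E(Z-Z').
\]
Then $W=\E V^Z(x_i)=\E V^{Z'}(x_i)+\Delta$. The vector of values of $W$ after strand $i$ is advanced is $\E F_{x_i}(Z)$, which is at most $\E F_{x_i}(Z')+\Delta\1$. The largest value of $Z'$ is at most $\Lambda(x_i)$ and has probability at least $1-\beta$, so $\E F_{x_i}(Z')\in K_{x_i}$. By (iii),
\[
T_{x_i}\E F_{x_i}(Z)\le\E\,T_{x_i}F_{x_i}(Z')+\beta\Delta=W-(1-\beta)\Delta .
\]
If $\Lambda(x_i)$ is highest, then $Z=Z'$, $\Delta=0$, and equality holds. Otherwise $\Delta>0$. So $W$ solves \eqref{eq:bellman}, and the maximizers are exactly the strands of highest index.

EU strands satisfy (iii). Ranking states by $\Lambda$ therefore shows that (iii) implies (i). Step 3 also proves the last sentence of the theorem.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:crossing}]
If no branches cross at $x$, a single ordering of $S_x$ sorts all the vectors $F_x(\lambda)$ with $\lambda\le\Lambda(x)$, and hence all of $K_x$. A Choquet aggregator is an expectation on the vectors sorted by a given ordering. So Theorem~\ref{thm:criterion}(iii) holds.

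For the converse, let $\psi$ be strictly convex. For an ordering $o$ of the branches, let $q^o(s)=\psi(m+p(s))-\psi(m)$, where $m$ is the probability of the branches listed before $s$. If $o$ lists $v$ in nonincreasing order, then $\rho_x(v)=q^o\cdot v$. Otherwise some $s$ immediately precedes some $s'$ with $v_s<v_{s'}$. Exchanging them changes $q^o\cdot v$ by
\[
\bigl[\psi(m+p(s))+\psi(m+p(s'))-\psi(m)-\psi(m+p(s)+p(s'))\bigr](v_{s'}-v_s)<0 .
\]
So $\rho_x(v)=\min_oq^o\cdot v$, and the minimizers are exactly the orderings that sort $v$.

Take $\lambda'<\lambda\le\Lambda(x)$, and put $v=F_x(\lambda)$ and $w=F_x(\lambda')$. If the strand is prioritizable, then
\begin{equation}\label{eq:twopoint}
\rho_x((1-\beta)v+\beta w)=(1-\beta)\rho_x(v)+\beta\rho_x(w).
\end{equation}
A minimizing ordering for the mixture must then be minimizing for both $v$ and $w$. It sorts both, so no branches cross. For strictly concave $\psi$, replace minima by maxima.
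\end{proof}

\section{Proofs for Learning and the Likelihood Ratio}

\begin{lemma}\label{lem:order}
Suppose a strand uses one lottery aggregator, with reference probabilities $p_x$. Let $\succeq$ be a relation on its states such that, whenever $x'\succeq x$, we have $u(x')\ge u(x)$ and there is a coupling of $s'\sim p_{x'}$ and $s\sim p_x$ with $x's'\succeq xs$. Then $x'\succeq x$ implies $V^\lambda(x')\ge V^\lambda(x)$ for all $\lambda$. If also $u(x')>u(x)$, then $\Lambda(x')>\Lambda(x)$.
\end{lemma}

\begin{proof}
By the coupling and stochastic dominance, the operator in \eqref{eq:charged} preserves monotonicity with respect to $\succeq$. So its fixed point is monotone. If $u(x')>u(x)$, the same comparison gives $T_{x'}F_{x'}(\lambda)>T_xF_x(\lambda)$ for all $\lambda$. Apply Lemma~\ref{lem:basic}(ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sufficient}]
Let $\ell_x(\theta)$ be the likelihood of history $x$. Write $x'\succeq x$ if the histories have the same length and
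\begin{equation}\label{eq:lr}
\ell_{x'}(\theta')\ell_x(\theta)\ge\ell_{x'}(\theta)\ell_x(\theta')\qquad\text{for all }\theta'>\theta .
\end{equation}
In that case, for every bounded nondecreasing $g$,
\[
\iint\bigl(g(\theta')-g(\theta)\bigr)\bigl(\ell_{x'}(\theta')\ell_x(\theta)-\ell_{x'}(\theta)\ell_x(\theta')\bigr)\,d\pi(\theta)\,d\pi(\theta')\ge0,
\]
which says that $\int g\,d\pi^{x'}\ge\int g\,d\pi^x$. In particular $u(x')\ge u(x)$.

Summing the MLRP inequalities over $s<k\le s'$ shows that $\sum_{s'\ge k}\ell_{s'}(\theta)$ is nondecreasing in $\theta$. So $p_{x'}$ stochastically dominates $p_x$, and the signals can be coupled with $s'\ge s$. Multiplying \eqref{eq:lr} by the MLRP inequality gives $x's'\succeq xs$. Thus Lemma~\ref{lem:order} applies.

Since $xs'\succeq xs$ for $s'\ge s$, the vector $F_x(\lambda)$ is nondecreasing in the signal for every $\lambda$. By Corollary~\ref{cor:crossing} the strand is prioritizable. Moreover $\rho_x(F_x(\lambda))=q_x\cdot F_x(\lambda)$, with $q_x$ as in \eqref{eq:ratio}. Hence
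\[
T_xF_x(\lambda)-\lambda=(1-\beta)\sup_{\tau\ge1}\E_x^q\sum_{t<\tau}\beta^t\bigl(u(X_t)-\lambda\bigr),
\]
whose zero is the ratio in \eqref{eq:ratio}.
\end{proof}

For the rest of this section, fix a regular experiment without the MLRP. If every ratio $\ell_a/\ell_b$ were monotone, the relation ``$\ell_a/\ell_b$ is nondecreasing'' would be complete and transitive, and the MLRP would hold. So some ratio is not monotone. After exchanging $a$ and $b$ if necessary, there are qualities $\theta_1<\theta_2<\theta_3$ such that
\begin{equation}\label{eq:valley}
L_i:=\ell_a(\theta_i)/\ell_b(\theta_i)
\qquad\text{satisfies}\qquad L_2<\min\{L_1,L_3\}.
\end{equation}
We use only priors on these three qualities. Let $\PP_i$ and $\E_i$ refer to the signal sequence under $\theta_i$. For $y\in\R^3$ put
\[
\Phi(y)=\sup_\tau\sum_{i=1}^3y_i\,\E_i\beta^\tau,
\qquad
\Sigma(y)=y_1+y_2+y_3,
\]
where $\tau$ ranges over stopping times with values in $\{0,1,\dots,\infty\}$. The function $\Phi$ is convex and positively homogeneous. Products of vectors below are coordinatewise.

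\begin{lemma}\label{lem:kinks}
Fix $c_2,c_3>0$ and let $h(\xi)=\Phi(\xi,-c_2,-c_3)$. Then $h(0)=0$, $h(\xi)>0$ for $\xi>0$, and the distributional second derivative of $h$ is a purely atomic measure.
\end{lemma}

\begin{proof}
At $\xi=0$ never stopping is optimal, so $h(0)=0$. By regularity and the law of large numbers, there are events $G_n$, determined by the first $n$ signals, with $\PP_1(G_n)\to1$ and $\PP_2(G_n),\PP_3(G_n)\to0$. For $\xi>0$ and large $n$, stopping at $n$ on $G_n$, and never otherwise, has positive value.

Put $y=(\xi,-c_2,-c_3)$. We have $\Phi(y)=\max\{\Sigma(y),\beta\sum_s\Phi(\ell_sy)\}$. Let $\tau_\xi$ stop at the first history $x$ with $\Phi(\ell_xy)=\Sigma(\ell_xy)$. Iterating the recursion $n$ times leaves a remainder of at most $\beta^n\|y\|_1$, so $\tau_\xi$ is optimal. The difference
\[
\Phi(\ell_xy)-\Sigma(\ell_xy)=\sup_\tau\sum_i\ell_x(\theta_i)\,y_i\,(\E_i\beta^\tau-1)
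\]
is nonnegative and nonincreasing in $\xi$. So, for each history, the set of $\xi$ at which it vanishes is an upper interval. There are finitely many histories of length at most $n$. Hence $\xi\mapsto\PP_1(\tau_\xi\le n)$ is a nondecreasing step function with finitely many steps.

By optimality of $\tau_\xi$, a subgradient of $h$ at $\xi$ is
\[
\E_1\beta^{\tau_\xi}=(1-\beta)\sum_{n\ge0}\beta^n\,\PP_1(\tau_\xi\le n).
\]
Therefore $h''$ is a sum of countably many nonnegative atomic measures, with finite total mass.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:crossing}]
Suppose that no prior on $\{\theta_1,\theta_2,\theta_3\}$ produces such a reversal for the signals in \eqref{eq:valley}.

For a positive vector $\eta$, consider the prior proportional to $\eta/\ell_b$. Its posterior is proportional to $\eta$ after $b$, and to $L\eta$ after $a$. Given $\theta_i$, stopping at $\tau$ yields $\theta_i+(\lambda-\theta_i)\E_i\beta^\tau$. So, with $y_i=\eta_i(\lambda-\theta_i)$,
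\begin{equation}\label{eq:values}
\begin{aligned}
V^\lambda(b)&=u(b)+\frac{\Phi(y)}{\Sigma(\eta)},&\qquad \lambda-u(b)&=\frac{\Sigma(y)}{\Sigma(\eta)},\\
V^\lambda(a)&=u(a)+\frac{\Phi(Ly)}{\Sigma(L\eta)},&\qquad \lambda-u(a)&=\frac{\Sigma(Ly)}{\Sigma(L\eta)}.
\end{aligned}
\end{equation}

\emph{Step 1: a curve of ties.} The price $\lambda=\theta_1$ is below the prior mean, and there $V^\lambda(a)-V^\lambda(b)=u(a)-u(b)$. This has the sign of $\sum_{i<j}\eta_i\eta_j(\theta_j-\theta_i)(L_j-L_i)$. For $\eta=(\eta_1,1,t)$, the sum equals $C_2t-\eta_1(C_1-C_3t)$, where
\[
C_1=(\theta_2-\theta_1)(L_1-L_2),\quad
C_2=(\theta_3-\theta_2)(L_3-L_2),\quad
C_3=(\theta_3-\theta_1)(L_3-L_1).
\]
By \eqref{eq:valley}, $C_1,C_2>0$. Fix $z>0$ so small that $C_1-C_3t>0$ on $[0,z]$ and
\[
\alpha:=\frac{L_2+L_3z}{L_1}<\alpha':=1+z .
\]
For $t\in(0,z]$, the sum changes sign strictly as $\eta_1$ passes through $\eta_1(t):=C_2t/(C_1-C_3t)>0$. By supposition, $V^\lambda(a)-V^\lambda(b)$ is then nonnegative on one side and nonpositive on the other, at every price below the prior mean. By continuity, at $\eta=(\eta_1(t),1,t)$ we have both $u(a)=u(b)$ and $V^\lambda(a)=V^\lambda(b)$ for every $\lambda$ below the prior mean. For these $\eta$ and $\lambda$, \eqref{eq:values} gives
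\begin{equation}\label{eq:functional}
\Phi(y)\,\Sigma(Ly)=\Phi(Ly)\,\Sigma(y).
\end{equation}

\emph{Step 2: restriction to a line.} For $\lambda\in[\theta_1,\theta_2)$, choose $t=z(\theta_2-\lambda)/(\theta_3-\lambda)$. Then
\[
y=(\theta_2-\lambda)\,(\xi,-1,-z),
\qquad
\xi=\frac{\eta_1(t)(\lambda-\theta_1)}{\theta_2-\lambda}.
\]
The prior varies continuously with $\lambda$, and at $\lambda=\theta_1$ its mean exceeds $\theta_1$. So \eqref{eq:functional} holds for all $\lambda\ge\theta_1$ close to $\theta_1$. The corresponding values of $\xi$ cover an interval $[0,\xi_0]$ with $\xi_0>0$. Put
\[
h(\xi)=\Phi(\xi,-1,-z),\qquad k(\xi)=\Phi(\xi,-L_2/L_1,-L_3z/L_1).
\]
By homogeneity, \eqref{eq:functional} becomes
\begin{equation}\label{eq:hk}
(\alpha-\xi)\,h(\xi)=(\alpha'-\xi)\,k(\xi),\qquad 0\le\xi\le\xi_0 .
\end{equation}

\emph{Step 3: the contradiction.} Differentiating \eqref{eq:hk} twice gives an equality of measures on $(0,\xi_0)$:
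\[
(\alpha-\xi)\,h''-2h'(\xi)\,d\xi=(\alpha'-\xi)\,k''-2k'(\xi)\,d\xi .
\]
By Lemma~\ref{lem:kinks}, $h''$ and $k''$ are purely atomic. The absolutely continuous parts must agree, so $h'=k'$ almost everywhere. Both functions are Lipschitz and vanish at zero, so $h=k$ on $[0,\xi_0]$. Then \eqref{eq:hk} gives $(\alpha'-\alpha)h=0$ on that interval. This contradicts $\alpha<\alpha'$ and the positivity of $h$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:necessary}]
By Theorem~\ref{thm:sufficient}, (i) implies (ii) and (iii). Suppose the MLRP fails.

\emph{Stationary strands.} Take the prior, signals and prices from Proposition~\ref{prop:crossing}. If $\sup_a|\psi(a)-a|<\delta$, the aggregator \eqref{eq:rd} differs from the expectation by at most $\delta(\max_sv_s-\min_sv_s)$. At any price, branch values differ by at most $\theta_3-\theta_1$. So the rank-dependent and EU solutions of \eqref{eq:charged} differ by at most $\beta\delta(\theta_3-\theta_1)/(1-\beta)$. For small $\delta$, both strict inequalities of the proposition survive. Both prices lie below the prior mean, and hence below the initial index by Lemma~\ref{lem:basic}(ii). So $a$ and $b$ cross at the initial state. If $\psi$ is curved, Corollary~\ref{cor:crossing} shows that the strand is not prioritizable. This proves the last sentence of the theorem and refutes (ii).

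\emph{A fixed weighting function.} Fix any curved $\psi$. Use the signals and qualities in \eqref{eq:valley}, with prior $(\varepsilon,1-2\varepsilon,\varepsilon)$. For $c\in(0,1)$ let
\[
r_0=3,\qquad r_1=2-c\,\1\{\theta\le\theta_1\},\qquad r_2=\1\{\theta\ge\theta_3\},\qquad r_t=0\quad(t\ge3).
\]
The initial index is at least $3$. After a first signal $s$,
\[
\begin{aligned}
V^1(s)&=(1-\beta)\bigl(2-c\,\pi^s(\theta_1)\bigr)+\beta,\\
V^0(s)&=(1-\beta)\bigl(2-c\,\pi^s(\theta_1)\bigr)+\beta(1-\beta)H_s,
\qquad H_s:=\rho_s\bigl((\pi^{ss'}(\theta_3))_{s'}\bigr).
\end{aligned}
\]
A curved $\psi$ is continuous on $(0,1)$. So, as $\varepsilon\to0$,
\[
\frac{\pi^s(\theta_1)}{\varepsilon}\to\frac{\ell_s(\theta_1)}{\ell_s(\theta_2)},
\qquad
\frac{H_s}{\varepsilon}\to\frac{\ell_s(\theta_3)}{\ell_s(\theta_2)}\,H,
\]
where $H>0$ is the rank-dependent value of $s'\mapsto\ell_{s'}(\theta_3)/\ell_{s'}(\theta_2)$ under the signal distribution of $\theta_2$. By \eqref{eq:valley}, both limits are larger for $a$ than for $b$. Choose $\varepsilon$ small, and then $c$ small. Then $V^1(a)<V^1(b)$ and $V^0(a)>V^0(b)$. Corollary~\ref{cor:crossing} refutes (iii).
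\end{proof}

\section{Proof of the Necessity of Rank Dependence}

\begin{lemma}\label{lem:cone}
Let $\rho$ be an aggregator on $\{1,\dots,n\}$ and let $\kappa\in(0,1)$. Suppose that, for every $g$ with $0=g_1<\dots<g_n$, some prioritizable strand has a state $x$ with
\[
\rho_x=\rho,\qquad F_x(\lambda)=(\max\{g_s,\lambda\})_s\ \text{ for all }\lambda,\qquad\Lambda(x)\ge\kappa g_n .
\]
Then, whenever $v_1\le\dots\le v_n$,
\begin{equation}\label{eq:cone}
\rho(v)=v_1+\sum_{k<n}(v_{k+1}-v_k)\,\rho(\1_{\{k+1,\dots,n\}}).
\end{equation}
\end{lemma}

\begin{proof}
By cash additivity, $\rho(v)-v_1$ is a function $\varphi$ of the increments $d_k=v_{k+1}-v_k$. We show by induction on $j$ that $\varphi$ is affine in $(d_1,\dots,d_j)\in(0,\infty)^j$, for any fixed positive values of the remaining increments. The case $j=0$ is vacuous. Fix the increments beyond $j$. By the inductive hypothesis,
\begin{equation}\label{eq:induct}
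\varphi=\sum_{k<j}a_k(d_j)\,d_k+a_0(d_j)
\end{equation}
for some functions $a_0,\dots,a_{j-1}$.

Take $D>0$ and put $t=\kappa D/2$. Choose $g$ with the fixed increments beyond $j$, with $j$th increment $D$, and with earlier increments $e_1,\dots,e_{j-1}>0$ whose sum is at most $t$. Then $g_j+t\le\kappa D\le\Lambda(x)$. At the prices $g_1,\dots,g_j$ and $g_j+t$, the first $j$ increments of $F_x$ are
\[
(e_1,\dots,e_{j-1},D),\quad(0,e_2,\dots,e_{j-1},D),\quad\dots,\quad(0,\dots,0,D),\quad(0,\dots,0,D-t),
\]
and the remaining increments are unchanged. These $j+1$ points span a full-dimensional simplex in $\R^j$.

By Theorem~\ref{thm:criterion}(iii), with $\lambda=g_j+t$ in \eqref{eq:K}, $\varphi$ is affine on the copy of this simplex shrunk by the factor $\beta$ toward its last vertex. For each $d_j$ in $I_D=(D-t,\,D-t+\beta t)$, the interior of that copy has a nonempty open slice. Comparing with \eqref{eq:induct}, we find that on $I_D$ the functions $a_1,\dots,a_{j-1}$ are constant and $a_0$ is affine. The open intervals $I_D$ cover $(0,\infty)$, so the same is true on $(0,\infty)$. This completes the induction.

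Thus $\varphi$ is affine on the open orthant. It is continuous and $\varphi(0)=0$, so it is linear on the closed orthant. This is \eqref{eq:cone}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rank}]
Sufficiency is Theorem~\ref{thm:sufficient}. For necessity, fix a positive probability vector $p$ on $\{1,\dots,n\}$, and let $\rho(v)$ be the value under $R$ of the distribution of $v$ under $p$. For $0=g_1<\dots<g_n$, take $\Theta=\{g_1,\dots,g_n\}$, the prior $p$, and the experiment that reveals $\theta$. It has the MLRP. At the initial state $x$, we have $F_x(\lambda)=(\max\{g_s,\lambda\})_s\ge0$, and so
\[
\Lambda(x)=T_xF_x(\Lambda(x))\ge(1-\beta)\,p_ng_n .
\]
Lemma~\ref{lem:cone} applies with $\kappa=(1-\beta)p_n$. Let $\psi(a)$ be the value under $R$ of the lottery that pays one with probability $a$ and zero otherwise. This is a weighting function, it does not depend on $p$, and with it \eqref{eq:cone} is \eqref{eq:rd}.
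\end{proof}

\section{Proofs for Extensions and Special Cases}

\begin{proof}[Proof of Proposition~\ref{prop:multiplier}]
If the differences are constant, all vectors in $K_x$ differ by multiples of $\1$. Theorem~\ref{thm:criterion}(iii) then holds with any $q_x$. Conversely, prioritizability implies \eqref{eq:twopoint}. By the equality case of H\"older's inequality, this forces $v-w$ to be a multiple of $\1$.

With two qualities the MLRP holds. For a stationary strand, the argument in the proof of Theorem~\ref{thm:sufficient} applies to the relation \eqref{eq:lr} without the restriction to equal lengths. That relation orders histories by their posteriors. So, by Lemma~\ref{lem:order}, the index is strictly increasing in the posterior. At the initial state $x$, an informative experiment has a signal $a$ that raises the posterior and a signal $b$ that lowers it. Hence $\Lambda(xb)<\Lambda(x)<\Lambda(xa)$. On $[\Lambda(xb),\Lambda(x)]$ we have $V^\lambda(xb)=\lambda$, while $V^\lambda(xa)$ is $\beta$-Lipschitz. Their difference is not constant.
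\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:dirichlet}]
Write $\alpha'\succeq\alpha$ if the total counts are equal and $\sum_{s\ge k}\alpha'_s\ge\sum_{s\ge k}\alpha_s$ for all $k$. Then $p_{\alpha'}$ stochastically dominates $p_\alpha$. So $u(\alpha')\ge u(\alpha)$, and the outcomes can be coupled with $s'\ge s$, which preserves the relation. The successors of any state are ordered by their outcomes. Lemma~\ref{lem:order} shows that no branches cross, and Corollary~\ref{cor:crossing} applies.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:boxes}]
The branch values $\max\{g_s,\lambda\}$ of a box never cross, so Corollary~\ref{cor:crossing} gives sufficiency. For necessity, fix an ordering of the branches. Give the box prizes $0=g_1<\dots<g_n$ and opening flow $g_n$, so that its index is at least $g_n$. Lemma~\ref{lem:cone} gives \eqref{eq:cone} for this ordering. Since the ordering was arbitrary, $\rho$ is the Choquet integral with respect to the capacity $E\mapsto\rho(\1_E)$.
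\end{proof}

\end{document}
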